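# Stochastic volatility models as hidden Markov models: exact mixing rates and a criterion for asymptotic normality

Claude

*Autonomous unpublished manuscript*

This paper concerns the returns, at a fixed sampling interval, of an asset whose volatility is a stationary one-dimensional diffusion. Genon-Catalot, Jeantheau and Larédo showed that the returns mix at least as fast as the volatility. We prove the converse, with no further assumption. At every lag, the α- and β-mixing coefficients of both processes are within constant factors of a single autocovariance of the observations. When hitting times are subexponential, the coefficients of the returns and of the volatility are asymptotically equal. For ρ-mixing the exponential rates agree, but the converse is false. We then replace the mixing and moment conditions of the central limit theorem by one necessary and sufficient condition. For empirical moments, it is the finiteness of an explicit integral of the drift and diffusion coefficients.

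*Keywords:* central limit theorem; diffusion processes; hidden Markov models; Kendall's tau; mixing; stochastic volatility

## 1. Introduction

Inference for stochastic volatility models has to handle observations whose dependence comes from an unobserved process. The basic continuous-time model is

$$
\mathrm dY_t=V_t^{1/2}\,\mathrm dB_t,\qquad \mathrm dV_t=b(V_t)\,\mathrm dt+a(V_t)\,\mathrm dW_t, \tag{1}
$$

where $B$ and $W$ are independent Brownian motions and $(V_t)$ is positive and stationary. For a fixed $\Delta>0$, one observes the returns $Z_i=\Delta^{-1/2}(Y_{i\Delta}-Y_{(i-1)\Delta})$.

Genon-Catalot *et al.* (2000) proved that $(Z_i)$ is a hidden Markov model and inherits the mixing of $(V_t)$:

$$
\alpha_Z(k+1)\le \alpha_V(k\Delta). \tag{2}
$$

From (2) and the theorem of Ibragimov (1962) they derived a central limit theorem for empirical means of $\varphi(Z_{i+1},\dots,Z_{i+d})$. It assumes a moment of order $2+\delta$, a rate for $\alpha_V$ and a positive asymptotic variance.

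Later work has extended the upper bounds. Carrasco and Chen (2002) transfer β-mixing in generalized hidden Markov models, and Lovas *et al.* (2025) obtain rates for volatility models in random environments. Subgeometric bounds for diffusions are given by Veretennikov (1997), Douc *et al.* (2009) and Chen *et al.* (2010). Comparisons of α- and β-mixing in the reverse direction are known for the property of exponential decay in reversible chains, and for particular chains such as those of Davydov (1973); see Bradley (2025). These results do not say how much is lost in (2). Each return carries only noisy information on an average of the volatility, and in a general hidden Markov model the observations may mix far faster than the hidden chain.

Our main result is that only a constant factor is lost. Let $\gamma(k)$ be the autocovariance of $\mathbb 1_{\{|Z_i|>x\}}$, for any fixed $x>0$. Under the standing assumptions of Genon-Catalot *et al.* (2000), we prove that for all $k\ge0$

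$$
\tfrac18\gamma(1)^2\,\beta_V(k\Delta)\le\gamma(k+1)\le\alpha_Z(k+1)\le\tfrac12\beta_Z(k+1)\le\tfrac12\beta_V(k\Delta).
$$

No assumption is made on the rate of decay. The proof also gives $\beta_V\le 8\alpha_V$ for every such diffusion. To our knowledge, both statements are new. We further show that (2) is asymptotically an equality when hitting times are subexponential, and that $(Z_i)$ can be ρ-mixing while $(V_t)$ is not.

For the central limit theorem, the classical refinement of Ibragimov's condition is that of Doukhan *et al.* (1994). For a function of a reversible Markov chain, the condition of Kipnis and Varadhan (1986) is sufficient, and Brown *et al.* (2026) have shown that it is necessary. Continuously observed diffusions are treated by van der Vaart and van Zanten (2005) and Cattiaux *et al.* (2012). Taking the two results on reversible chains as tools, we obtain a necessary and sufficient condition for the returns, which are not Markov. For empirical moments the condition is explicit, does not depend on $\Delta$, and needs no prior moment assumption.

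Section 2 is devoted to the diffusion. The results on the returns are in Section 3, and examples follow in Section 4. The statement on ρ-mixing is proved in the Appendix.

## 2. Properties of stationary one-dimensional diffusions

### 2.1. Notation and assumptions

The state space of $(V_t)$ is an interval $(l,r)\subset(0,\infty)$. Fix $x_0\in(l,r)$ and set

$$
s(x)=\exp\Big(-2\int_{x_0}^x\frac{b}{a^2}\Big),\qquad S(x)=\int_{x_0}^xs,\qquad m=\frac1{a^2s}.
$$

The following assumptions, those of Genon-Catalot *et al.* (2000), are in force throughout.

**(A0)** $(B,W)$ is a standard planar Brownian motion, independent of $V_0$.

**(A1)** On $(l,r)$ we have $b\in C^1$, $a^2\in C^2$, $a>0$, $|b(x)|\le K(1+x)$ and $a^2(x)\le K(1+x^2)$.

**(A2)** $S(l+)=-\infty$, $S(r-)=+\infty$ and $M=\int_l^rm<\infty$.

**(A3)** $V_0$ has law $\pi(\mathrm dx)=M^{-1}m(x)\,\mathrm dx$.

We write $\Pi$ for the distribution function of $\pi$, $\pi(f)=\int f\,\mathrm d\pi$, and $\|\cdot\|$ for the norm of $L^2_\pi$. The symbols $\mathbf P_x,\mathrm E_x$ refer to $V_0=x$, and $T$ is the hitting time of $x_0$. The notation $u\asymp v$ means that $u/v$ is eventually bounded above and away from zero. Positive constants $c,C$ may change from line to line.

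We use three classical properties (Itô and McKean 1965, Section 4.11; Rogers and Williams 1987, Chapter V; Chen and Fukushima 2012, Chapters 2 and 3).

**Property 1.** *The transition density $p_t(x,y)$ with respect to $\pi$ is positive, continuous and symmetric. For each $x$, the law of $V_t$ under $\mathbf P_x$ tends to $\pi$ in total variation. In particular, $(V_t)$ is reversible and β-mixing.*

**Property 2.** *Two solutions driven by the same $W$ and started at $x<y$ remain ordered for all time.*

**Property 3.** *The Dirichlet form of $(V_t)$ is*

$$
\mathcal E(u)=\frac12\int (au')^2\,\mathrm d\pi=\frac1{2M}\int_l^r\frac{u'^2}{s}.
$$

*Its domain consists of the locally absolutely continuous $u\in L^2_\pi$ with $\mathcal E(u)<\infty$, and $C_c^\infty(l,r)$ is a core. The process killed at $T$ has a self-adjoint semigroup $(P_t^0)$, whose form is the restriction of $\mathcal E$ to functions vanishing at $x_0$.*

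### 2.2. The α- and β-mixing coefficients

For two σ-fields, $\alpha$ is the supremum of $|\mathrm{cov}(\xi,\xi')|$ over $[0,1]$-valued variables measurable with respect to the first and the second. The coefficient $\beta$ is the total variation distance (supremum over sets) between the joint law and the product law, and $\rho$ is the maximal correlation. One has $2\alpha\le\beta$ and $4\alpha\le\rho$. By the Markov property, $\alpha_V(t)$, $\beta_V(t)$ and $\rho_V(t)$ are the coefficients between $\sigma(V_0)$ and $\sigma(V_t)$.

Set $\mathrm{dev}(f)=\min_{y\in\mathbb R}\pi(|f-y|)$.

**Theorem 2.1.** *For all $t\ge0$,*

$$
2\alpha_V(t)\le\beta_V(t)\le8\alpha_V(t).
$$

*Moreover, for all non-decreasing $f,g\in L^2_\pi$,*

$$
\mathrm{cov}(f(V_0),g(V_t))\ge\tfrac18\,\mathrm{dev}(f)\,\mathrm{dev}(g)\,\beta_V(t). \tag{3}
$$

The proof combines the coupling of independent copies (Lindvall 1983) with the exchange of paths of Karlin and McGregor (1959). The link between Kendall's tau and total positivity is in Nelsen (1992). The concavity used below is a standard property of stochastically increasing copulas (Nelsen 2006).

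**Proof.** Set

$$
H_t(x,y)=\mathbf P(V_0\le x,V_t\le y)-\Pi(x)\Pi(y),\qquad h(t)=\sup_{x,y}H_t(x,y)\le\alpha_V(t).
$$

We may take $f$ and $g$ right-continuous. Hoeffding's identity (see Lehmann 1966) reads

$$
\mathrm{cov}(f(V_0),g(V_t))=\iint H_t(x,y)\,\mathrm df(x)\,\mathrm dg(y). \tag{4}
$$

Let $V'$ be an independent copy of $V$, and let $A_t$ be the event that the two paths do not meet during $[0,t]$. By the strong Markov property, exchanging the paths after their first meeting preserves the law of $(V,V')$. The exchange also preserves $A_t$. Thus $(V_0,V_t)$ and $(V_0,V'_t)$ have the same law on $A_t^c$. The second pair has law $\pi\otimes\pi$, so $\beta_V(t)\le\mathbf P(A_t)$.

Now consider $\mathrm{sgn}(V_0-V_0')\,\mathrm{sgn}(V_t-V_t')$, whose mean is Kendall's tau. On $A_t$ it equals 1, by continuity of the paths. On $A_t^c$ the exchange reverses its sign. Hence

$$
\begin{aligned}
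\mathbf P(A_t)&=\mathrm E[\mathrm{sgn}(V_0-V_0')\,\mathrm{sgn}(V_t-V_t')]=4\mathbf P(V_0'\le V_0,\,V_t'\le V_t)-1\\
&=4\mathrm EH_t(V_0,V_t)+4\,\mathrm{cov}(\Pi(V_0),\Pi(V_t)).
\end{aligned}
$$

By (4), each of the last two terms is at most $4h(t)$. Therefore

$$
\beta_V(t)\le8h(t), \tag{5}
$$

which gives the first assertion.

For fixed $y$, the function $u\mapsto H_t(\Pi^{-1}(u),y)$ vanishes at 0 and 1. It is a primitive of $\mathbf P_{\Pi^{-1}(u)}(V_t\le y)-\Pi(y)$, which is non-increasing in $u$ by Property 2. So it is concave, and hence at least $\min(u,1-u)$ times its supremum. The same holds in the second variable, since $H_t$ is symmetric. With $G=\min(\Pi,1-\Pi)$, we obtain

$$
H_t(x,y)\ge G(x)G(y)h(t).
$$

Finally, $\int G\,\mathrm df=\pi\big(|f-f(\Pi^{-1}(\tfrac12))|\big)=\mathrm{dev}(f)$ by Fubini's theorem. Inequality (3) now follows from (4) and (5). □

### 2.3. Spectral gap and hitting times

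Let $\lambda$ be the infimum of $\mathcal E(u)/\mathrm{var}_\pi(u)$ over non-zero $u\in C_c^\infty(l,r)$. Then $\rho_V(t)=\mathrm e^{-\lambda t}$ (Genon-Catalot *et al.* 2000, Theorem 2.6). For non-constant $u$ of finite energy with values in $[0,1]$, Jensen's inequality for the spectral measure gives

$$
\alpha_V(t)\ge\mathrm{cov}(u(V_0),u(V_t))\ge\mathrm{var}_\pi(u)\exp\{-t\mathcal E(u)/\mathrm{var}_\pi(u)\}. \tag{6}
$$

Together with $4\alpha_V\le\rho_V$, this yields

$$
\lim_{t\to\infty}t^{-1}\log\alpha_V(t)=-\lambda. \tag{7}
$$

Set $\Lambda(y)=\pi(|S|>y)$ and $u_y=\min(|S|/y,1)$. Then $\mathcal E(u_y)=1/(My)$. Since $\pi(u_y)\to0$, we have $\mathrm{var}_\pi(u_y)\ge\Lambda(y)/4$ for large $y$. For such $y$,

$$
\alpha_V(t)\ge\frac{\Lambda(y)}4\exp\Big(-\frac{4t}{My\Lambda(y)}\Big),\qquad \lambda\le\frac4{My\Lambda(y)}. \tag{8}
$$

Slow rates are governed by $R(t)=\mathbf P(T>t)=\pi(P_t^01)$. This function is continuous and completely monotone, with $R(0)=1$, so the law of $T$ has no atoms. Let $T'$ be the hitting time of $x_0$ by an independent copy $V'$. The next inequality has an analogue for reversible chains in Hermon *et al.* (2016).

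**Proposition 2.1.** *For every non-negative Borel function $F$ and every $t>0$,*

$$
\mathrm E[F(V_0,V_t);\,T\le t]\ge\mathrm E[F(V_0,V_0');\,T+T'\le t]. \tag{9}
$$

*In particular, $\beta_V(t)\le\mathbf P(T+T'>t)$.*

**Proof.** By the strong Markov property, $p_u(y,z)\ge\mathrm E_y[p_{u-T}(x_0,z);T<u]$ for almost all $z$. Continuity and Fatou's lemma extend this to $z=x_0$. Since $p_u(x_0,x_0)=\|p_{u/2}(x_0,\cdot)\|^2\ge1$ for all $u$, we get

$$
p_u(x_0,y)=p_u(y,x_0)\ge\mathbf P_y(T<u).
$$

The left-hand side of (9) equals $\mathrm E[\int F(V_0,y)p_{t-T}(x_0,y)\pi(\mathrm dy);T<t]$, and (9) follows. Thus the law of $(V_0,V_t)$ and $\pi\otimes\pi$ dominate a common measure of mass $\mathbf P(T+T'\le t)$. □

Recall that $T$ is *subexponential* if $\mathbf P(T+T'>t)\sim2R(t)$, or equivalently if

$$
\mathbf P(T+T'>t,\ \max(T,T')\le t)=o(R(t)). \tag{10}
$$

This implies $R(t+u)/R(t)\to1$ for every $u$ (Chistyakov 1964).

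The following criterion serves to check (10) on the coefficients. Part (i) is of the type obtained from weak Poincaré inequalities by Röckner and Wang (2001) and Barthe *et al.* (2005), whose method we follow.

**Proposition 2.2.** *Let $\zeta>0$ and $\kappa=\zeta/(1+\zeta)$.*

*(i) $\alpha_V(t)=O(t^{-\zeta})$ if and only if $\Lambda(y)=O(y^{-\kappa})$.*

*(ii) If $\Lambda(y)\asymp y^{-\kappa}$, then $R(t)\asymp t^{-\zeta}$ and $T$ is subexponential.*

**Proof.** Suppose that $\Lambda(y)\le Cy^{-\kappa}$, and let $w_t=P_t^01$. Then $R(2t)=\|w_t\|^2$, and its derivative in $t$ is $-2\mathcal E(w_t)$. Since $w_t(x_0)=0$, the Cauchy–Schwarz inequality gives $w_t^2\le2M|S|\,\mathcal E(w_t)$. Hence

$$
R(2t)\le\int\min\{1,2M|S|\,\mathcal E(w_t)\}\,\mathrm d\pi=\int_0^1\Lambda\Big(\frac{u}{2M\mathcal E(w_t)}\Big)\mathrm du\le C\,\mathcal E(w_t)^\kappa .
$$

The derivative of $R(2t)^{-1/\zeta}$ is therefore bounded below by a positive constant, and $R(t)=O(t^{-\zeta})$. Proposition 2.1 gives $\beta_V(t)\le2R(t/2)=O(t^{-\zeta})$.

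Conversely, if $\alpha_V(t)\le Ct^{-\zeta}$ for all $t>0$, take $t=y\Lambda(y)$ in (8). This gives $\Lambda(y)^{1+\zeta}\le Cy^{-\zeta}$, and (i) is proved.

For (ii), Jensen's inequality for $(P_t^0)$ yields

$$
R(t)\ge\pi(u_yP_t^0u_y)\ge\Lambda(y)\exp\{-t/(My\Lambda(y))\}.
$$

The choice $y=t^{1+\zeta}$ gives $R(t)\ge ct^{-\zeta}$ for large $t$. As $R$ is log-convex, $R(t+u)/R(t)$ has a limit, which must then be 1. We conclude as in Goldie (1978). The probability in (10) is at most

$$
2\mathrm E[R(t-T')-R(t);\,T'\le t/2]+R(t/2)^2 .
$$

This is $o(R(t))$ by dominated convergence, because $R(t/2)/R(t)$ is bounded. □

### 2.4. Asymptotic variances

For $f\in L^1_\pi$, define

$$
F_f(x)=\int_x^r(f-\pi(f))\,\mathrm d\pi,\qquad \sigma^2(f)=4M\int_l^rs(x)F_f(x)^2\,\mathrm dx\in[0,\infty]. \tag{11}
$$

We put $\sigma^2(f)=\infty$ if $f\notin L^1_\pi$, and we write $v^p$ for the function $v\mapsto v^p$. Part (i) below is classical.

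**Proposition 2.3.**

*(i) If $f\in L^2_\pi$, then $\sigma^2(f)=2\int_0^\infty\mathrm{cov}(f(V_0),f(V_t))\,\mathrm dt$.*

*(ii) Let $f,g$ be non-negative and strictly increasing, with $f\le C(1+g)$. If $\sigma^2(g)<\infty$, then $\sigma^2(f)<\infty$.*

*(iii) If $p>0$ and $\sigma^2(v^p)<\infty$, then $\mathrm EV_0^{2p}<\infty$.*

**Proof.** If $u$ is Lipschitz and $u'$ has compact support in $(l,r)$, integration by parts and the Cauchy–Schwarz inequality give

$$
\mathrm{cov}_\pi(f,u)=\int_l^rF_fu'\le\{\sigma^2(f)\,\mathcal E(u)/2\}^{1/2}. \tag{12}
$$

(i) By the spectral theorem, the integral of the covariance is the supremum of $2\,\mathrm{cov}_\pi(f,u)-\mathcal E(u)$ over any core of $\mathcal E$. On the core $\{u:u'\in C_c^\infty(l,r)\}$, this supremum is

$$
\sup_{u'}\int_l^r\Big(2F_fu'-\frac{u'^2}{2Ms}\Big)=2M\int_l^rsF_f^2 .
$$

(ii) Both $f$ and $g$ are integrable, and $F_f,F_g$ are positive and continuous on $(l,r)$. Near $l$ we have $F_f\le\pi(f)\Pi$ and $F_g\ge c\Pi$, since $g(l+)<\pi(g)$. Near $r$ we have $g-\pi(g)\ge c(1+g)$, since $g(r-)>\pi(g)$. Hence $F_f\le CF_g$ on $(l,r)$.

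(iii) We may assume $r=\infty$. For $L>x_0$, let $u(v)=\min\{\max(v,x_0),L\}^p$. By (A1), $\mathcal E(u)\le C\|u\|^2$, with $C$ independent of $L$. By (12),

$$
\|u\|^2\le x_0^{2p}+\pi(v^pu)\le x_0^{2p}+\pi(v^p)\|u\|+C\|u\|.
$$

So $\|u\|$ is bounded in $L$, and we let $L\to\infty$. □

We shall use the following known results.

**Theorem 2.2.** *Let $(X_i)$ be a stationary, reversible, Harris ergodic Markov chain. Let $f(X_0)$ be centred and square-integrable, and set $J_n=\sum_{i=0}^{n-1}f(X_i)$.*

*(i) (Kipnis and Varadhan 1986.) If $\mathrm{var}(J_n)/n$ has a finite limit, then $J_n$ is the sum of a martingale for the filtration of the chain, with stationary square-integrable increments, and of a remainder which is $o(n^{1/2})$ in $L^2$.*

*(ii) (Brown et al. 2026.) If $(n^{-1/2}J_n)$ is tight, then $\mathrm{var}(J_n)/n$ has a finite limit.*

By Property 1, this applies to $X_i=V_{i\Delta}$. The function $t\mapsto\mathrm{cov}(f(V_0),f(V_t))$ is non-negative and non-increasing. Hence $\mathrm{var}(J_n)/n$ increases, and by Proposition 2.3(i),

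$$
\lim_n\frac{\mathrm{var}(J_n)}n<\infty\iff\sum_{k\ge0}\mathrm{cov}(f(V_0),f(V_{k\Delta}))<\infty\iff\sigma^2(f)<\infty. \tag{13}
$$

## 3. The returns as a hidden Markov model

### 3.1. Representation of the observations

Extend $(V_t)$ to a stationary process on $\mathbb R$. Conditionally on $V$, the returns are independent and Gaussian. We may therefore take

$$
Z_i=\overline V_i^{\,1/2}\varepsilon_i,\qquad\overline V_i=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}V_t\,\mathrm dt,\qquad i\in\mathbb Z,
$$

where the $\varepsilon_i$ are independent standard Gaussian variables, independent of $V$. The joint shift of $(V,\varepsilon)$ is mixing, so all its powers are ergodic.

The coefficients $\alpha_Z(k)$, $\beta_Z(k)$ and $\rho_Z(k)$ are those between $\sigma(Z_i,i\le0)$ and $\sigma(Z_i,i\ge k)$. For a function $\Psi$ of a sequence, set

$$
f_\Psi(v)=\mathrm E_v\Psi(Z_1,Z_2,\dots).
$$

The next proposition is essentially the argument of Genon-Catalot *et al.* (2000) for (2), combined with time reversal.

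**Proposition 3.1.** *For $k\ge0$ and square-integrable $\Psi,\Psi'$,*

$$
\mathrm{cov}\big(\Psi(Z_0,Z_{-1},\dots),\Psi'(Z_{k+1},Z_{k+2},\dots)\big)=\mathrm{cov}\big(f_\Psi(V_0),f_{\Psi'}(V_{k\Delta})\big). \tag{14}
$$

*Moreover, (2) holds for each of $\alpha$, $\beta$ and $\rho$.*

**Proof.** The map $(V_t,\varepsilon_i)\mapsto(V_{-t},\varepsilon_{1-i})$ preserves the law and sends $Z_i$ to $Z_{1-i}$. Let $Q(v,\cdot)$ be the law of $(Z_1,Z_2,\dots)$ under $\mathbf P_v$. By the Markov property, the two sequences in (14) have conditional law $Q(V_0,\cdot)\otimes Q(V_{k\Delta},\cdot)$ given $(V_0,V_{k\Delta})$. This gives (14), and with it the bounds for $\alpha$ and $\rho$. The bound for $\beta$ holds because a Markov kernel contracts total variation. □

### 3.2. Mixing coefficients of the returns

Call $\psi:\mathbb R\to[0,1]$ *admissible* if it is a non-decreasing function of $|z|$ and is not almost everywhere constant. Set $\gamma_\psi(k)=\mathrm{cov}(\psi(Z_0),\psi(Z_k))$. Our main result is the following.

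**Theorem 3.1.** *Assume (A0)–(A3), and let $\psi$ be admissible. Then $\gamma_\psi(1)>0$ and, for all $k\ge0$,*

$$
\tfrac18\gamma_\psi(1)^2\beta_V(k\Delta)\le\gamma_\psi(k+1)\le\alpha_Z(k+1)\le\tfrac12\beta_Z(k+1)\le\tfrac12\beta_V(k\Delta)\le4\alpha_V(k\Delta). \tag{15}
$$

**Proof.** Only the first inequality remains to be proved. The map $w\mapsto\mathrm E\psi(w^{1/2}\varepsilon_1)$ is strictly increasing. In the coupling of Property 2, the larger starting point gives a strictly larger $\overline V_1$, by continuity of the paths. Thus $f=f_\psi$ is strictly increasing. By (14),

$$
\gamma_\psi(k+1)=\mathrm{cov}(f(V_0),f(V_{k\Delta})),\qquad\gamma_\psi(1)=\mathrm{var}_\pi(f)>0.
$$

Let $V_0'$ be an independent copy of $V_0$. Since $0\le f\le1$,

$$
\mathrm{dev}(f)\ge\tfrac12\mathrm E|f(V_0)-f(V_0')|\ge\tfrac12\mathrm E(f(V_0)-f(V_0'))^2=\gamma_\psi(1).
$$

We conclude by (3). □

**Remark.** One consequence of (15) involves the observations only:

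$$
2\gamma_\psi(k)\le\beta_Z(k)\le8\gamma_\psi(k)/\gamma_\psi(1)^2,\qquad k\ge1.
$$

Thus two covariances control the dependence between the entire past and the entire future, whatever $a$ and $b$ may be. The independence of $B$ and $W$ is used both in (14) and in the monotonicity of $f_\psi$. We make no claim for correlated Brownian motions.

**Corollary 3.1.** *Let $\psi$ be admissible.*

*(i) If $c_k$ is any of $\alpha_Z(k)$, $\beta_Z(k)$, $\rho_Z(k)$ and $\gamma_\psi(k)$, then $k^{-1}\log c_k\to-\lambda\Delta$. In particular, the returns mix geometrically if and only if $(V_t)$ has a spectral gap.*

*(ii) For $\zeta>0$, each of the bounds $\alpha_Z(k)=O(k^{-\zeta})$ and $\beta_Z(k)=O(k^{-\zeta})$ is equivalent to $\pi(|S|>y)=O(y^{-\zeta/(1+\zeta)})$.*

**Proof.** Combine (15) with (7) and with Proposition 2.2(i). For $\rho_Z$, use $4\alpha_Z(k+1)\le\rho_Z(k+1)\le\mathrm e^{-\lambda k\Delta}$. □

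In the subexponential case, even the constant factor disappears.

**Theorem 3.2.** *If $T$ is subexponential, then as $k\to\infty$,*

$$
\alpha_Z(k)\sim\alpha_V(k\Delta)\sim R(k\Delta),\qquad\beta_Z(k)\sim\beta_V(k\Delta)\sim2R(k\Delta).
$$

**Proof.** Both $2\alpha_V(k\Delta)$ and $\beta_Z(k+1)$ lie between $2\alpha_Z(k+1)$ and $\beta_V(k\Delta)$. By Proposition 2.1, $\beta_V(t)\le(2+o(1))R(t)$. Since $R(t+\Delta)\sim R(t)$, it suffices to show that

$$
\liminf_{k\to\infty}\alpha_Z(k+1)/R(k\Delta)\ge1. \tag{16}
$$

Let $f$ take values in $[0,1]$. By (9),

$$
\mathrm{cov}(f(V_0),f(V_t))\ge\mathrm E[f(V_0)f(V_t);T>t]-\mathrm E[f(V_0)f(V_0');T+T'>t].
$$

Let $\pi_t$ be the law of $V_0$ given $T>t$. By reversibility, it is also the law of $V_t$ given $T>t$. As $xy\ge1-(1-x)-(1-y)$ on $[0,1]^2$, the first expectation is at least $R(t)\{1-2\pi_t(1-f)\}$. By (10), the second is at most $2\pi(f)R(t)+o(R(t))$. Hence

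$$
\frac{\mathrm{cov}(f(V_0),f(V_t))}{R(t)}\ge1-2\pi_t(1-f)-2\pi(f)-o(1). \tag{17}
$$

We now construct an event of the returns that detects long excursions of the volatility. Let $g(w)=\mathbf P(w\varepsilon_1^2>1)$ and $\bar g=\mathrm Eg(\overline V_1)$. Since $g$ is continuous and strictly increasing, there are $\delta>0$ and $l<x_1<x_0<x_2<r$ with

$$
g(x_1)<\bar g-2\delta,\qquad g(x_2)>\bar g+2\delta.
$$

Set

$$
\Gamma_N=\Big\{\Big|\frac1N\sum_{i=1}^N\mathbb 1_{\{|Z_i|>1\}}-\bar g\Big|>\delta\Big\},\qquad f_N(v)=\mathbf P_v(\Gamma_N).
$$

By the ergodic theorem, $\pi(f_N)\to0$.

If $V$ avoids $I=[x_1,x_2]$ during $[0,N\Delta]$, it stays on one side of $I$. Chebyshev's inequality then gives $\mathbf P(\Gamma_N^c\mid V)\le1/(4N\delta^2)$. Moreover, $c_I=\inf_{x\in I}\mathbf P_x(T\le1)$ is attained at an endpoint of $I$, and is positive by Property 1. By the strong Markov property,

$$
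c_I\,\mathbf P_{\pi_t}(V\text{ visits }I\text{ during }[0,N\Delta])\le\mathbf P_{\pi_t}(T\le N\Delta+1)=1-\frac{R(t+N\Delta+1)}{R(t)}.
$$

The right-hand side tends to 0 as $t\to\infty$. Thus $\limsup_t\pi_t(1-f_N)\le1/(4N\delta^2)$.

By (14), $\alpha_Z(k+1)\ge\mathrm{cov}(f_N(V_0),f_N(V_{k\Delta}))$. Letting $k\to\infty$ in (17), and then $N\to\infty$, gives (16). □

For ρ-mixing, Corollary 3.1(i) cannot be strengthened to a two-sided bound like (15).

**Theorem 3.3.** *There is a model satisfying (A0)–(A3) such that $\rho_V(t)=1$ for all $t$, while $\rho_Z(k)\to0$ for every $\Delta>0$.*

The proof is given in the Appendix.

### 3.3. Limit theorems

Let $\varphi:\mathbb R^d\to\mathbb R$ be a Borel function, and set

$$
\Phi_i=\varphi(Z_{i+1},\dots,Z_{i+d}),\qquad\widehat m_n=\frac1n\sum_{i=0}^{n-1}\Phi_i .
$$

We start with a lower bound on the fluctuations which needs no integrability. Let $\xi_j=\Phi_{(j-1)d}+\dots+\Phi_{jd-1}$. Let $\xi_j'$ be obtained from $\xi_j$ by replacing $\varepsilon_{jd}$ with an independent copy $\varepsilon_{jd}'$, and put

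$$
\nu=\mathrm E(\xi_1-\xi_1')^2\in[0,\infty].
$$

**Lemma 3.1.** *For every real $\theta\ne0$,*

$$
\limsup_{n\to\infty}\Big|\mathrm E\exp\Big(\mathrm i\theta n^{-1/2}\sum_{j=1}^n\xi_j\Big)\Big|\le\exp(-\theta^2\nu/8).
$$

**Proof.** Let $\mathcal G$ be generated by $V$ and the $\varepsilon_i$ with $i\notin d\mathbb Z$. Given $\mathcal G$, the variable $\xi_j$ is a function of $\varepsilon_{jd}$, so the $\xi_j$ are conditionally independent. Let $\chi_j$ be the conditional characteristic function of $\xi_j$. For $L>0$ and $|u|L\le1$,

$$
1-|\chi_j(u)|^2=\mathrm E[1-\cos u(\xi_j-\xi_j')\mid\mathcal G]\ge\frac{u^2}4\,\nu_{j,L},
$$

where $\nu_{j,L}=\mathrm E[(\xi_j-\xi_j')^2\mathbb 1_{\{|\xi_j-\xi_j'|\le L\}}\mid\mathcal G]$. Since $x\le\exp\{-(1-x^2)/2\}$, the modulus in the statement is, for large $n$, at most

$$
\mathrm E\exp\Big(-\frac{\theta^2}{8n}\sum_{j=1}^n\nu_{j,L}\Big).
$$

Apply the ergodic theorem and dominated convergence, then let $L\to\infty$. □

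Parts (i) and (ii) of the next theorem are obtained by reduction to Theorem 2.2. Recall that $f_\varphi(v)=\mathrm E_v\Phi_0$.

**Theorem 3.4.** *Assume that $\mathrm E\Phi_0^2<\infty$.*

*(i) If $\sigma^2(f_\varphi)<\infty$, then the series $\Sigma_\Delta(\varphi)=\mathrm{var}(\Phi_0)+2\sum_{i\ge1}\mathrm{cov}(\Phi_0,\Phi_i)$ converges absolutely, and*

$$
n^{1/2}(\widehat m_n-\mathrm E\Phi_0)\xrightarrow{\ \mathscr D\ }\mathscr N(0,\Sigma_\Delta(\varphi)). \tag{18}
$$

*(ii) If $\sigma^2(f_\varphi)=\infty$, the sequence in (18) is not tight.*

*(iii) In case (i), $\Sigma_\Delta(\varphi)=0$ if and only if there are a constant $c_0$ and a Borel function $\chi$ such that, almost everywhere,*

$$
\varphi(z_1,\dots,z_d)=c_0+\chi(z_1,\dots,z_{d-1})-\chi(z_2,\dots,z_d). \tag{19}
$$

*For $d=1$, this means that $\varphi$ is almost everywhere constant.*

**Proof.** We may assume $\mathrm E\Phi_0=0$. Let $\mathcal F_j=\sigma(V_t,t\le j\Delta;\ \varepsilon_i,i\le j)$. Then $\mathrm E[\Phi_i\mid\mathcal F_i]=f_\varphi(V_{i\Delta})$, and $\Phi_i$ is $\mathcal F_{i+d}$-measurable. The variables

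$$
D_j=\sum_{i=j-d}^{j-1}\big(\mathrm E[\Phi_i\mid\mathcal F_j]-\mathrm E[\Phi_i\mid\mathcal F_{j-1}]\big)
$$

are stationary square-integrable martingale differences, and

$$
\sum_{i=0}^{n-1}\Phi_i=\sum_{i=0}^{n-1}f_\varphi(V_{i\Delta})+\sum_{j=1}^nD_j+e_n. \tag{20}
$$

Here $e_n$ consists of at most $d^2$ boundary terms, so it is bounded in $L^2$. The last two terms of (20) are thus $O(n^{1/2})$ in $L^2$. Part (ii) follows from Theorem 2.2(ii) and (13).

In case (i), Theorem 2.2(i) applies to the first sum on the right of (20). Its martingale is also an $(\mathcal F_j)$-martingale, by the Markov property and the independence of $V$ and $\varepsilon$. Hence $\sum_{i<n}\Phi_i$ is a martingale with stationary ergodic increments, up to $o(n^{1/2})$ in $L^2$. By Billingsley (1961), $n^{1/2}\widehat m_n$ has a Gaussian limit with variance $\lim n\,\mathrm{var}(\widehat m_n)$.

To identify this variance with $\Sigma_\Delta(\varphi)$, it suffices to prove absolute convergence. Let $\check\varphi$ be $\varphi$ with its arguments reversed. As $(Z_i)$ is reversible, the partial sums for $\check\varphi$ have the same variance as those for $\varphi$. By (20) and (13), $\sigma^2(f_{\check\varphi})<\infty$. By (14) and the non-negative definiteness of the semigroup,

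$$
2|\mathrm{cov}(\Phi_0,\Phi_{d+k})|\le\mathrm{cov}(f_{\check\varphi}(V_0),f_{\check\varphi}(V_{k\Delta}))+\mathrm{cov}(f_\varphi(V_0),f_\varphi(V_{k\Delta})).
$$

The right-hand side is summable in $k$, which proves (i).

We turn to (iii). Under (19), $\sum_{i<n}\Phi_i-nc_0$ is tight. So $c_0=\mathrm E\Phi_0$ and the limit in (18) is degenerate.

Conversely, if $\Sigma_\Delta(\varphi)=0$, then $\nu=0$ by Lemma 3.1. Given $V$, any finite family of returns has a positive density. Hence

$$
\Xi_\varphi(z_1,\dots,z_{2d-1})=\sum_{i=0}^{d-1}\varphi(z_{i+1},\dots,z_{i+d})
$$

agrees almost everywhere with a function not depending on $z_d$. We show by induction on $d$ that this property implies (19), for any Borel $\varphi$. The case $d=1$ is clear.

For $d\ge2$, fix a typical value of $(z_{d+1},\dots,z_{2d-1})$. Only the term $i=0$ involves $z_1$, so by Fubini's theorem there are $\chi_1,\chi_2$ with

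$$
\varphi(z_1,\dots,z_d)=\chi_1(z_1,\dots,z_{d-1})-\chi_2(z_2,\dots,z_d)\quad\text{a.e.}
$$

With $\varphi^*=\chi_1-\chi_2$, a function of $d-1$ variables, we get

$$
\Xi_\varphi=\chi_1(z_1,\dots,z_{d-1})+\Xi_{\varphi^*}(z_2,\dots,z_{2d-2})-\chi_2(z_{d+1},\dots,z_{2d-1})\quad\text{a.e.}
$$

Thus $\Xi_{\varphi^*}$ does not depend on its middle variable, and $\varphi^*$ has the form (19). So does

$$
\varphi=\varphi^*(z_1,\dots,z_{d-1})+\chi_2(z_1,\dots,z_{d-1})-\chi_2(z_2,\dots,z_d).\qquad\square
$$

The functions satisfying the hypothesis of (i) form a vector space, so the multidimensional version follows by the Cramér–Wold device.

For bounded functions, Theorem 3.1 turns the usual sufficient condition into a necessary one.

**Corollary 3.2.** *The following statements are equivalent:*

*(i) $\int_l^rs\,\Pi^2(1-\Pi)^2<\infty$;*

*(ii) $\sum_k\beta_V(k\Delta)<\infty$;*

*(iii) $\sum_k\alpha_Z(k)<\infty$;*

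*(iv) (18) holds for every $d$ and every bounded $\varphi$;*

*(v) for one admissible $\psi$, the sequence $n^{-1/2}\sum_{i=1}^n(\psi(Z_i)-\mathrm E\psi(Z_1))$ is tight.*

**Proof.** By Theorem 2.1 and (13), (ii) implies $\sigma^2(f)<\infty$ for all bounded $f$. By the same results, (ii) follows from $\sigma^2(f)<\infty$ for one bounded strictly increasing $f$.

The integral in (i) is $\sigma^2(\Pi)/M$, so (i) and (ii) are equivalent. Statements (ii) and (iii) are equivalent by (15). Since $f_\psi$ is strictly increasing, Theorem 3.4 gives (ii) ⇒ (iv) ⇒ (v) ⇒ (ii). □

### 3.4. Empirical moments

The function $f_\varphi$ is seldom explicit. For empirical moments it can be eliminated, together with the assumption $\mathrm E\Phi_0^2<\infty$.

**Theorem 3.5.** *Assume only (A0)–(A3). Let $\varphi(z)=\prod_{j=1}^d|z_j|^{2p_j}$, where $p_j\ge0$ and $p=\sum_jp_j>0$. The following statements are equivalent:*

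*(i) $\mathrm EV_0^p<\infty$ and*

$$
\int_l^rs(x)\Big(\int_l^x(v^p-\mathrm EV_0^p)\,\pi(\mathrm dv)\Big)^2\mathrm dx<\infty; \tag{21}
$$

*(ii) $\mathrm E\Phi_0^2<\infty$, and (18) holds with $0<\Sigma_\Delta(\varphi)<\infty$;*

*(iii) $n^{1/2}(\widehat m_n-c_0)$ is tight for some constant $c_0$.*

**Proof.** We first establish two estimates. We have $f_\varphi(v)=C\,\mathrm E_v\prod_j\overline V_j^{\,p_j}$. By Itô's formula and (A1), $\log(1+V_t)$ has bounded drift and diffusion coefficients. Therefore

$$
\Theta=\sup_{0\le t\le d\Delta}|\log(1+V_t)-\log(1+V_0)|
$$

has exponential moments of all orders, uniformly in the starting point. Under $\mathbf P_v$, each of $\overline V_1,\dots,\overline V_d$ lies between $(1+v)\mathrm e^{-\Theta}-1$ and $(1+v)\mathrm e^\Theta$. It follows that

$$
f_\varphi(v)\le C(1+v^p),\qquad v^p\le C(1+f_\varphi(v)). \tag{22}
$$

By Property 2, $f_\varphi$ is strictly increasing. Proposition 2.3(ii) then shows that $\sigma^2(f_\varphi)<\infty$ is equivalent to $\sigma^2(v^p)<\infty$, which is statement (i). Applied to $\varphi^2$, (22) also shows that $\mathrm E\Phi_0^2<\infty$ is equivalent to $\mathrm EV_0^{2p}<\infty$.

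Next, choose $j$ with $p_j>0$. Each of the $d$ terms of $\xi_1-\xi_1'$ is zero or has the sign of $|\varepsilon_d|-|\varepsilon_d'|$. Moreover, $\Phi_{d-j}=A|\varepsilon_d|^{2p_j}$, where $A$ is independent of $(\varepsilon_d,\varepsilon_d')$. Keeping only this term gives

$$
\nu\ge2\,\mathrm EA^2\;\mathrm{var}(|\varepsilon_d|^{2p_j})=c\,\mathrm E\Phi_0^2>0. \tag{23}
$$

Assume (i). By Proposition 2.3(iii), $\mathrm EV_0^{2p}<\infty$, so Theorem 3.4(i) applies. The variance is positive by (23) and Lemma 3.1. This proves (ii), which clearly implies (iii).

Assume (iii). The characteristic functions of a tight sequence are equicontinuous at 0, so Lemma 3.1 forces $\nu<\infty$. By (23), $\mathrm E\Phi_0^2<\infty$. The ergodic theorem gives $c_0=\mathrm E\Phi_0$, and Theorem 3.4(ii) gives $\sigma^2(f_\varphi)<\infty$. Hence (i) holds. □

Condition (21) depends neither on $\Delta$ nor on how the degree $p$ is distributed among the lags.

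For $\varphi(z)=z^2$, Corollary 3.2 of Genon-Catalot *et al.* (2000) assumes a mixing rate, a moment of order $2+\delta$, and (21) with $p=1$. Theorem 3.5 shows that the first two assumptions can be dropped and that the third is necessary. Their formula

$$
\Sigma_\Delta(z^2)=2\mathrm E\overline V_1^2+\sigma^2(v)/\Delta
$$

remains valid, by conditioning on $V$ and using Proposition 2.3(i).

## 4. Application to some volatility models

### 4.1. Mean reverting drift

Let $b(v)=\vartheta(\mu-v)$ with $\vartheta,\mu>0$, and let $a$ be any coefficient for which (A1)–(A2) hold.

**Proposition 4.1.** *Suppose that $\mathrm EV_0^2<\infty$. Then*

$$
\alpha_Z(k)\asymp\beta_Z(k)\asymp\rho_Z(k)\asymp\mathrm e^{-\vartheta k\Delta}.
$$

*The statements of Theorem 3.5 hold if and only if $\mathrm EV_0^{2p}<\infty$.*

**Proof.** By (A1), $\mathrm E_vV_t-\mu=\mathrm e^{-\vartheta t}(v-\mu)$. Applying (3) to $f=g=v$ gives $\beta_V(t)\le C\mathrm e^{-\vartheta t}$, so $\lambda\ge\vartheta$ by (7). This yields the three upper bounds.

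For admissible $\psi$, the strictly increasing function $f_\psi$ is not orthogonal to the eigenfunction $v-\mu$. The spectral theorem gives $\gamma_\psi(k+1)\ge c\,\mathrm e^{-\vartheta k\Delta}$, and the lower bounds follow.

Finally, $\lambda>0$ implies $\sigma^2(f)<\infty$ for all $f\in L^2_\pi$. Together with Proposition 2.3(iii), this proves the last assertion. □

Genon-Catalot *et al.* (2000) estimate the parameters from the empirical means of $Z_i^2$, $Z_i^4$ and $Z_i^2Z_{i+1}^2$. For $\varphi=c_1z_1^2+c_2z_1^4+c_3z_1^2z_2^2$, the function $\Xi_\varphi$ depends on $z_2$ through

$$
c_1z_2^2+c_2z_2^4+c_3z_2^2(z_1^2+z_3^2).
$$

Hence $\nu>0$ unless $c_1=c_2=c_3=0$. By Lemma 3.1, the joint Gaussian limit of the three means is non-singular whenever $\mathrm EV_0^4<\infty$.

This always holds in the Heston model, where $\pi$ is a gamma law. In the GARCH diffusion $a(v)=cv$, the law $\pi$ is inverse gamma with shape $1+2\vartheta/c^2$. The joint central limit theorem then holds exactly when $2\vartheta>3c^2$. Otherwise, by Proposition 2.3(iii) and Theorem 3.5, neither of the last two means converges at rate $n^{1/2}$.

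### 4.2. Models with polynomial mixing

Take $(l,r)=(0,\infty)$ and parameters $\zeta_0,q>0$ and $\omega\ge0$. Define the model by

$$
\pi(v)\propto v^{\zeta_0-1}(1+v)^{-\zeta_0-q},\qquad a^2(v)=\frac{v^3}{(1+v)^{1+\omega}},\qquad b=\frac{(a^2\pi)'}{2\pi}.
$$

The scale density is proportional to $1/(a^2\pi)$. It is of order $v^{-\zeta_0-2}$ at 0 and $v^{q+\omega-1}$ at infinity, and (A1)–(A2) hold. We find

$$
\Lambda(y)\asymp y^{-\zeta_0/(1+\zeta_0)}+y^{-q/(q+\omega)} .
$$

Set $\zeta=\min(\zeta_0,q/\omega)$, with $q/0=\infty$. Proposition 2.2 and Theorem 3.2 give

$$
\beta_Z(k)\sim2\alpha_Z(k)\sim2\alpha_V(k\Delta)\sim\beta_V(k\Delta)\asymp k^{-\zeta}.
$$

For $p<q$, the integrand in (21) is of order $x^{\zeta_0-2}$ at 0 and $x^{2p-q+\omega-1}$ at infinity. So the statements of Theorem 3.5 hold if and only if

$$
\zeta_0>1\quad\text{and}\quad2p<q-\omega. \tag{24}
$$

Consider first $\omega=0$, $\zeta_0>1$ and $\varphi(z)=|z|^{2p}$. The α-mixing coefficients of $(\Phi_i)$ are of order $k^{-\zeta_0}$, by (15). The conditions of Ibragimov (1962) and of Doukhan *et al.* (1994) then both require $2p<q(1-1/\zeta_0)$. The true range is $2p<q$, which is larger by an unbounded factor as $\zeta_0\downarrow1$.

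**Remark.** Theorem 3.3 of Genon-Catalot *et al.* (2000) is printed with the condition $\sum_k\alpha_V(k\Delta)^{2/(2+\delta)}<\infty$. Ibragimov's theorem, on which it rests, has the exponent $\delta/(2+\delta)$, and the statement should be read with the latter. Indeed, take $\zeta_0=2$, $q=4$, $\omega=2$, $\varphi(z)=z^2$ and $\delta=1$. Then $\mathrm E\Phi_0^3<\infty$ and $\alpha_V(k\Delta)^{2/3}\asymp k^{-4/3}$ is summable, but (24) fails.

## Appendix

We prove Theorem 3.3. The first lemma gives a condition for the returns to be ρ-mixing. The second shows that this condition is compatible with $\lambda=0$.

**Lemma A.1.** *Suppose that $0<l<r<\infty$ and that $\int\exp(\theta\,\mathrm E_vT)\,\pi(\mathrm dv)<\infty$ for all $\theta>0$. Then $\rho_Z(k)\to0$.*

**Proof.** We show that the functions $f_\Psi^2$, with $\mathrm E\Psi^2\le1$, are uniformly $\pi$-integrable.

Fix $\delta\in(0,1)$. Choose $t_\delta>0$ such that, under $\mathbf P_{x_0}$, the law of $V_t$ is within $\delta$ of $\pi$ for all $t\ge t_\delta$. For $v\in(l,r)$, set

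$$
N=N(v)=\lceil(\delta^{-1}\mathrm E_vT+t_\delta)/\Delta\rceil .
$$

By Markov's inequality and the strong Markov property, the law of $V_{N\Delta}$ under $\mathbf P_v$ is within $2\delta$ of $\pi$. Hence

$$
\mathbf P_v\big(p_{N\Delta}(v,V_{N\Delta})>2\big)\le2\int(p_{N\Delta}(v,y)-1)^+\,\pi(\mathrm dy)\le4\delta.
$$

Let $\mathcal B=\{z\in\mathbb R^N:|z|^2\le rN/\delta\}$ and

$$
\Gamma=\{p_{N\Delta}(v,V_{N\Delta})\le2,\ (Z_1,\dots,Z_N)\in\mathcal B\}.
$$

Since $\mathrm E_vZ_i^2\le r$, we have $\mathbf P_v(\Gamma^c)\le5\delta$.

Let $\phi$ be the density of $\mathscr N(0,rI_N)$. On $\mathcal B$, the conditional density of $(Z_1,\dots,Z_N)$ given $V$ lies between $\mathrm e^{-rN/(2l\delta)}\phi$ and $(r/l)^{N/2}\phi$. Put

$$
J=\int_{\mathcal B}\phi(z)\int\mathrm E_y\Psi^2(z,Z_1,Z_2,\dots)\,\pi(\mathrm dy)\,\mathrm dz .
$$

The Markov property at time $N\Delta$ gives

$$
\mathrm E_v[\Psi^2;\Gamma]\le2(r/l)^{N/2}J,\qquad 1\ge\mathrm E\Psi^2\ge\mathrm e^{-rN/(2l\delta)}J .
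$$

By the Cauchy–Schwarz inequality, there is therefore a constant $C_\delta$ with

$$
|f_\Psi(v)|\le2\mathrm e^{C_\delta N(v)}+(5\delta\,\mathrm E_v\Psi^2)^{1/2}.
$$

The first term does not depend on $\Psi$ and belongs to $L^2_\pi$ by assumption. The second has norm at most $(5\delta)^{1/2}$. As $\delta$ is arbitrary, uniform integrability follows.

Given $\epsilon>0$, we can thus choose $L$ such that $\|f_\Psi\mathbb 1_{\{|f_\Psi|>L\}}\|\le\epsilon$ whenever $\mathrm E\Psi^2\le1$. Truncating both functions in (14) gives

$$
\rho_Z(k+1)\le4L^2\alpha_V(k\Delta)+2\epsilon .
$$

Let $k\to\infty$ and then $\epsilon\to0$. □

**Lemma A.2.** *There are coefficients satisfying (A1)–(A2) and the hypotheses of Lemma A.1 for which $\lambda=0$.*

**Proof.** Let $w$ be a smooth, positive, even function on $\mathbb R$ with

$$
\int_0^xw=o(x)\quad(x\to\infty),\qquad\sup_{x>0}\int_x^{x+1}w=\infty .
$$

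For instance, add to $\mathrm e^{-x^2}$ a bump of mass $j$ in $[2^j,2^j+1]$, and its mirror image, for each $j\ge1$.

Set $m_X(x)=\mathrm e^x/(1+\mathrm e^x)^2$ and $s_X=w/m_X$. Let $X$ be the diffusion on $\mathbb R$ with generator $(2m_X)^{-1}(u'/s_X)'$. Its diffusion coefficient is $w^{-1/2}$. The integral of $s_X$ diverges at both ends, so $X$ is positive recurrent with stationary density $m_X$.

The mean hitting time of 0 from $x$ is

$$
2\int_0^{|x|}\frac{s_X(y)}{1+\mathrm e^y}\,\mathrm dy\le4\int_0^{|x|}w=o(|x|).
$$

It therefore has exponential moments of all orders under $m_X$.

For $x>0$, take $y=\int_0^{x+1}s_X$. Since $s_X(z)\ge\mathrm e^zw(z)$, the function $\Lambda$ of this diffusion satisfies

$$
y\Lambda(y)\ge\frac{2\mathrm e^x}{1+\mathrm e^{x+1}}\int_x^{x+1}w\ge\mathrm e^{-1}\int_x^{x+1}w .
$$

So $y\Lambda(y)$ is unbounded.

It remains to move $X$ to a bounded interval. A locally finite partition of unity with sufficiently small weights provides a smooth $\chi>0$ with

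$$
\chi+|\chi'|\le\min\{m_X,\ m_X/s_X,\ w^{1/2}/s_X\}.
$$

Let $g(x)=1+\int_{-\infty}^xs_X\chi$ and $V_t=g(X_t)$. The map $g$ is a smooth increasing diffeomorphism from $\mathbb R$ onto an interval $(1,r)$ with $r\le2$. At the point $g(x)$, the drift of $V$ is $\chi'(x)/(2m_X(x))$ and its diffusion coefficient is $s_X(x)\chi(x)w(x)^{-1/2}$. Both are smooth and bounded, so (A1) holds.

With $x_0=g(0)$, the change of variable preserves (A2), the hitting times and the unboundedness of $y\Lambda(y)$. Hence the hypotheses of Lemma A.1 hold, and $\lambda=0$ by (8). □

Since $\rho_V(t)=\mathrm e^{-\lambda t}$, Theorem 3.3 follows from the two lemmas.
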